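# ON THE LIMITS OF STEP SIZE SELECTION IN THE PROXIMAL GRADIENT METHOD FOR CONSTRAINED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unconstrained least squares, the gradient method with Chebyshev step sizes has the same $\mathcal O(1/N^2)$ rate as methods with momentum. We prove that this fails for the proximal gradient method, however its step sizes are selected. There are absolute constants $c,\delta>0$, with $\delta$ very small, for which the following holds. For every $N$ there is one least squares problem, in a dimension depending on $N$, on which *every* sequence of positive step sizes leaves an error of at least $cL\|x_0-x^*\|^2/N^{2-\delta}$ at each of the first $N$ iterates. Its feasible set is a product of polyhedra of dimension at most four. The problem is fixed before the steps are chosen, so the bound covers adaptive, randomized and line search rules, and even steps computed with full knowledge of the data. The constraint can be replaced by a block separable penalty $\|Ex-e\|_1$. The plain $\ell_1$ penalty is not covered.

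*2010 Mathematics Subject Classification.* Primary: 90C25, 90C20. Secondary: 65K05, 90C60.

*Key words and phrases.* proximal gradient method, variable step size, least squares, acceleration, lower bound.

## 1. INTRODUCTION

Many estimation problems take the form

$$\min_{x\in\mathbb R^d}\ F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $f$ is a least squares loss with $L$-Lipschitz gradient and $g$ is a convex penalty or the indicator of a convex set. When the proximal mapping of $g$ is cheap, the basic solver is

$$x_{k+1}=\operatorname{prox}_{\lambda_kg}\big(x_k-\lambda_k\nabla f(x_k)\big).\tag{1.2}$$

Nikolovski and Stojkovska [10] proved an $\mathcal O(1/N)$ rate for any selection of $\lambda_k$ from a compact subinterval of $(0,2/L)$. They also noted that the adaptive rule of [11] outperforms constant steps in practice. We ask how much the best possible selection can achieve. In particular, can it match the $\mathcal O(1/N^2)$ rate that momentum provides [4]?

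For $g\equiv0$ it can. Chebyshev steps, which go back to Young [13], attain this rate, and it is optimal among first-order methods [9]. For general $g$, Bok and Altschuler [5] obtained the *silver rate* $\mathcal O(N^{-\log_2(1+\sqrt2)})$ of Altschuler and Parrilo [2]. They also observed that two Chebyshev steps need not be contractive once a projection is inserted.

Lower bounds for *predetermined* steps on smooth convex functions were initiated by Ma and Chen [8]. Ye and Liu [12] showed that the silver exponent is optimal in that class, and Jeong and Hong [7] removed the remaining subpolynomial factor. These bounds do not settle our question, for two reasons. Their hard functions are necessarily not quadratic. They are also constructed after the steps are known, and this matters: adaptive steps [6] and random steps [6, 14] do beat the silver rate. For separable strongly convex functions, random steps even attain the accelerated linear rate asymptotically [3]. Lower bounds for deterministic adaptive rules facing an unknown order of smoothness appear in [15], again with functions tailored to the rule.

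In this paper we fix the problem first and keep $f$ quadratic. For every $N$ we construct a problem (1.1), with $g$ the indicator of a product of polyhedra of dimension at most four, such that

$$\inf_{\lambda_0,\dots,\lambda_{N-1}>0}\ \min_{n\leqslant N}\ \big(F(x_n)-F^*\big)\geqslant\frac{cL\|x_0-x^*\|^2}{N^{2-\delta}}.$$

Here $c,\delta>0$ are absolute, and the dimension depends on $N$. On this problem momentum beats every choice of step sizes by a power of $N$. The obstruction comes entirely from the proximal step, since without $g$ the same $f$ is minimized at the accelerated rate by step sizes alone.

Three ideas are borrowed. Passing an error from one group of coordinates to the next at a long step comes from the constructions for predetermined schedules [8, 12]. The role of partial products of Chebyshev factors in stability is discussed in [1]. Averaging $\log|1-\lambda a|$ over curvatures $a$ is classical potential theory; see [3]. The new ingredients are a polyhedral mechanism that works for all step sequences at once, and an argument showing that restarting an error at a suitable time amplifies it.

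Section 2 contains the preliminaries. Section 3 constructs the problems, Section 4 proves the lower bound, and Section 5 lists what remains open.

## 2. PRELIMINARIES: PROXIMAL GRADIENT METHOD WITH ARBITRARY STEP SIZES

We study the general method of [10] with no bounds on the steps and no restriction on how they are found. *Step $k$* takes $x_k$ to $x_{k+1}$.

> **Algorithm 1** Proximal gradient method with arbitrary step sizes
>
> **input:** $x_0\in\mathbb R^d$, $N\in\mathbb N$
>
> **for** $k=0,\dots,N-1$: select any $\lambda_k>0$ and compute $x_{k+1}$ by (1.2)

The following known rates serve only for comparison.

**Theorem 1.** [13, 9, 4] *Let $f$ be convex, quadratic and $L$-smooth, let $g$ be proper, closed and convex, and let $x^*$ solve (1.1).*

*(i) If $g\equiv0$, the steps $\lambda_k^{-1}=L\sin^2\frac{\pi(k+1)}{2N+1}$ give $F(x_N)-F^*\leqslant \frac{L\|x_0-x^*\|^2}{2(2N+1)^2}$.*

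*(ii) For any $g$, the momentum method FISTA gives $F(x_N)-F^*\leqslant\frac{2L\|x_0-x^*\|^2}{(N+1)^2}$.*

Until Corollary 1, $f(x)=\frac12\|Dx\|^2$ and $g$ is the indicator of a polyhedron $X\ni0$. Thus $x^*=0$ is a solution and $F^*=0$. We use three elementary observations.

- On a direct sum of problems, Algorithm 1 acts on each summand separately.
- Dilating $X$ and $x_0$ dilates all iterates.
- Multiplying $f$ by $A$ has the same effect on the iterates as multiplying all steps by $A$.

A tilde marks a value after the gradient step and before the projection. A point $y$ of a polyhedron $\{y:n_i^\top y\geqslant c_i\}$ is the projection of $\tilde y$ exactly when

$$y=\tilde y+\sum_i\alpha_in_i,\qquad\alpha_i\geqslant0,\qquad\alpha_i(n_i^\top y-c_i)=0.\tag{2.1}$$

The letters $c,C$ denote positive absolute constants, and $|J|$ is the Lebesgue measure of $J$. We need two facts about polynomials $P(a)=\prod_k(1-\lambda_ka)$ with $\lambda_k>0$.

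**Lemma 1.** *Let $0<\epsilon<\Lambda$, and let $J$ be an open interval containing no zero of $P$.*

*(i) If both endpoints of $J$ are zeros, then*
$$|J\cap\{|P|\leqslant\epsilon\}|\geqslant\frac{\epsilon}{e\Lambda}\,|J\cap\{|P|\leqslant\Lambda\}|.$$

*(ii) If $J\subset[\frac12,1]$ and at least $n\geqslant1$ of the steps satisfy $\lambda_k\geqslant1$, then*
$$|J\cap\{\epsilon<|P|\leqslant\Lambda\}|\leqslant3\sqrt{\log(\Lambda/\epsilon)/n}.$$

*Proof.* On $J$ we have $(\log|P|)''=-\sum_k(a-1/\lambda_k)^{-2}$. Hence $J$ splits into at most two parts on which $|P|$ is monotone.

For (i), consider the increasing part and translate its left endpoint to $0$. In this part $\{|P|\leqslant\Lambda\}$ is an interval $(0,y]$. The function $\varphi(x)=\log|P(x)|-\log x$ is concave and $\varphi'(y)\geqslant-1/y$. So $\varphi(x)\leqslant\varphi(y)+1$, which gives $|P(x)|\leqslant e\Lambda x/y$ on $(0,y]$. The decreasing part is symmetric.

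For (ii), we have $(\log|P|)''\leqslant-n$. On an interval of monotonicity of length $y$, the function $\log|P|$ therefore changes by at least $ny^2/2$. □

**Lemma 2.** *For $A>0$ put*

$$\mathcal L(A)=\sum_k\log(1+A\lambda_k),\qquad\ell(A)=\int_A^\infty\log|P(a)|\,a^{-3/2}\,da.$$

*Then $c\mathcal L(A)\leqslant\sqrt A\,\ell(A)\leqslant C\mathcal L(A)$.*

*Proof.* We have $\sqrt A\,\ell(A)=\sum_k\Psi(A\lambda_k)$, where

$$\Psi(x)=\sqrt x\int_x^\infty\frac{\log|1-y|}{y^{3/2}}\,dy=2(1+\sqrt x)\log(1+\sqrt x)+2(1-\sqrt x)\log|1-\sqrt x|.$$

The continuous function $\Psi(x)/\log(1+x)$ tends to $2$ at both $0$ and $\infty$. In particular, the integral over $(0,\infty)$ vanishes. The integrand changes sign only once, from negative to positive, so $\Psi>0$. □

## 3. A FAMILY OF CONSTRAINED LEAST SQUARES PROBLEMS

Throughout, $\beta=1/100$ and

$$P_{j,k}(a)=\prod_{j<i<k}(1-\lambda_ia).$$

A *mode* of curvature $a\in(0,1]$ is a pair of coordinates $(q,p)$ contributing $\frac a4z^2$ to $f$, where $z=q-p$. A gradient step gives

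$$\tilde q=q-\tfrac12\lambda az,\qquad\tilde p=p+\tfrac12\lambda az,\qquad\tilde z=(1-\lambda a)z.$$

We join the coordinate $p$ of one mode to the coordinate $q$ of the next by one of two constraints, called *links*. The first collects large oscillations of a mode. The second starts a new mode in a single step.

**Definition 3.1.** A **ratchet** of width $b>0$ is the constraint $q\geqslant|p|-b$.

A **fuse** of size $\eta>0$ and threshold $\kappa\geqslant0$ has two additional coordinates $w,s$. With $u=p-\kappa\eta$, it consists of the five inequalities

$$u\leqslant3\eta,\quad w\geqslant0,\quad w+s\geqslant u,\quad\beta q+s\geqslant u-(1-\beta^2)\eta,\quad\beta q+s\geqslant0.\tag{3.1}$$

If the fuse is followed by a mode of curvature $a$, the term $\frac a2w^2$ is added to $f$.

A **chain** is a finite alternating sequence of links and modes that begins and ends with a fuse. The coordinate $p$ of the first fuse and the coordinate $q$ of the last belong to no mode. The first fuse has $\eta=1$ and $\kappa=0$, and starts at $(p,q,w,s)=(3,\beta,1,2)$. All other coordinates start at zero.

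For every chain, $f$ is $1$-smooth, both $0$ and $x_0$ are feasible, and $\|x_0\|^2\leqslant15$. Different links involve disjoint coordinates, so the feasible set is their product. By (2.1), a projection never decreases a coordinate $q$.

A fuse other than the first *fires at step $j$* if $\tilde u\leqslant0$ in all earlier steps and $\tilde u\geqslant5\eta$ in step $j$. Before that step it has no effect: its coordinates $q,w,s$ and all later coordinates stay zero. Whether it fires at step $j$ therefore does not depend on what follows it. After step $j$,

$$(u,q,w,s)=(3,\beta,1,2)\,\eta.\tag{3.2}$$

Indeed, (2.1) holds with the multipliers $\tilde u-5\eta,\,0,\,\eta,\,\eta,\,0$ for the five inequalities in order. We regard the first fuse as firing at step $-1$, in which its $q$ is raised from $0$ to $\beta$.

An *open chain* is a chain with its last fuse removed, so that its last coordinate $p$ is unconstrained. In the next two lemmas,

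$$-1\leqslant j<j',\qquad\tau\geqslant1,\qquad\tau\geqslant2\sum_{j<i<j'}\lambda_i.\tag{3.3}$$

**Lemma 3.** *Let the last mode of an open chain have curvature $1/\tau$. Suppose that projections do not move its coordinate $q$ before step $j$, and raise it by a total of $\Gamma$ in steps $j,\dots,j'-1$. Then $0\leqslant q\leqslant\Gamma$ up to the iterate $x_{j'}$.*

*If $\Gamma>0$, the chain can be closed by a fuse that fires at step $j'$. Its size $\eta'$ can be taken to be a power of two and its threshold $\kappa$ an integer, with*

$$\eta'\geqslant\frac{\Gamma\lambda_{j'}}{48\tau},\qquad\kappa\leqslant1+\frac{12\tau}{\lambda_{j'}}.$$

*Proof.* The mode is at zero until the projection in step $j$. Each subsequent step before $j'$ multiplies $z$ by a number in $[\frac12,1]$ and then adds the increase of $q$. So $0\leqslant z\leqslant\Gamma$, the coordinate $p$ is nondecreasing, and $p\leqslant\Gamma/4$ by (3.3). Since $q+p$ equals the total increase so far, $0\leqslant q\leqslant\Gamma$.

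At $x_{j'}$ we have $z=\Gamma-2p\geqslant\Gamma/2$, so step $j'$ advances $p$ by at least $\Gamma\lambda_{j'}/(4\tau)$. Let $\eta'$ be the largest power of two not exceeding $\Gamma\lambda_{j'}/(24\tau)$, and let $\kappa=\lceil p/\eta'\rceil$, with $p$ taken at $x_{j'}$. Then $\tilde u\leqslant0$ before step $j'$, and $\tilde u\geqslant-\eta'+6\eta'$ in that step. □

The next lemma shows that a fired fuse hardly disturbs the mode after it, whatever happens earlier in the chain.

**Lemma 4.** *Let an open chain end with the following four parts: a fuse of size $\eta$ that fires at step $j$, a mode of curvature $a$, a ratchet of width $b\eta$ with $b\geqslant1$, and a mode of curvature $1/\tau$. If*

$$|P_{j,k}(a)|\geqslant400\,b^{13/12}\quad\text{for some }j<k\leqslant j',$$

*then the number $\Gamma$ of Lemma 3 is at least $b\eta/100$.*

*Proof.* Rescale so that $\eta=1$, and suppose that $\Gamma<b/100$. Consider the steps $j+1,\dots,j'-1$. Let $q,p,z$ belong to the mode of curvature $a$, and $u,w,s$ to the fuse, all taken after the current step.

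In the current step, let $\alpha$ be the sum of the multipliers of the last two inequalities in (3.1), and let $\gamma$ be the sum of the two ratchet multipliers. The projection raises $q$ by $\beta\alpha$ and moves $p$ by at most $\gamma$. The values of $\gamma$ sum to $\Gamma$.

Over the steps since the firing, including the current one, let

- $S$ be the sum of the values of $\alpha$;
- $S'$ be the sum of the multipliers of the third inequality;
- $\rho$ be the total change of $p$ caused by projections;
- $\theta=\prod_i\max\{1-\lambda_ia,0\}$.

By (3.2),

$$s=2+S+S',\qquad q+p=\beta(1+S)+\rho,\qquad|\rho|\leqslant\Gamma.\tag{3.4}$$

By Lemma 3 the other coordinate of the ratchet lies in $[0,\Gamma]$. Hence $|p|\leqslant b+\Gamma$, and $|p|\geqslant b$ whenever $\gamma>0$.

*Step 1: if $\alpha>0$, then $-\beta q\geqslant s/6$.* Induction gives $w\leqslant\theta+S'$, because a positive multiplier of the second inequality forces $w=0$. The third and first inequalities give

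$$u-s\leqslant\theta+S',\qquad u-s\leqslant1-S-S'.$$

Thus $u-s\leqslant(1+\theta-S)/2$, and equality in the fourth inequality implies

$$\beta q\leqslant\beta^2-\tfrac12(1-\theta+S).\tag{3.5}$$

We claim that $\alpha=\gamma=0$ as long as $\theta>0$. If this held in the preceding steps, then $\tilde p=\beta(1-\theta)/2$ and $q\geqslant\tilde q=\beta(1+\theta)/2$. The ratchet and the fifth inequality are then inactive. If $\alpha>0$, (3.5) gives $\beta^2(1-\theta)\geqslant1-\theta+\alpha$, which is impossible.

So $\alpha>0$ implies $\theta=0$, and hence $s-u\geqslant-\frac12$. Also $s-u\geqslant s-3$. Averaging these bounds with weights $\frac56$ and $\frac16$ gives $s-u\geqslant\frac s6-\frac{11}{12}$. If the fourth inequality is active, then $-\beta q=s-u+1-\beta^2\geqslant s/6$. If the fifth is active, then $-\beta q=s$.

*Step 2: projections act only when $|z|$ is large.* By (3.4), $q\geqslant-b-2\Gamma\geqslant-2b$. Step 1 gives $S\leqslant s\leqslant12\beta b$ whenever $S$ increases. So at all times

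$$S\leqslant12\beta b,\qquad|q+p|\leqslant b/2,\qquad|z|\leqslant3b.$$

If $\gamma>0$, then $|z|\geqslant2|p|-|q+p|\geqslant b$.

If $\alpha>0$, then (3.4) and Step 1 give $z\leqslant-s/(3\beta)-\rho$. Suppose that $\rho<0$. Then $p\geqslant b$ in this or an earlier step, and there $q\leqslant-b/2$. The fifth inequality and the monotonicity of $s$ give $s\geqslant\beta b/2$, so $|\rho|\leqslant s/(50\beta)$. For either sign of $\rho$ we obtain $|z|\geqslant s/(4\beta)$.

*Step 3.* It follows that in every step

$$|\tilde z|\leqslant|z|+\beta\alpha+\gamma\leqslant|z|\exp\big(4\beta^2\alpha/s+\gamma/b\big).$$

Since $s\geqslant2+S$, the terms $\alpha/s$ sum to at most $\log(1+6\beta b)$. This bound can be replaced by $\log b$: if some $\alpha$ is positive, then $2\leqslant s\leqslant12\beta b$, so $1+6\beta b\leqslant b$. Starting from $z=\beta$ and multiplying up to the iterate $x_k$, we get

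$$\beta|P_{j,k}(a)|\leqslant3b\cdot b^{4\beta^2}e^{1/100}.$$

This contradicts the hypothesis. □

Suitable parameters for a chain depend on the steps. We therefore use all chains from a countable list, with summable weights.

Fix $N$, an integer $m\geqslant2$, and powers of two $1=H_0<H_1<\dots<H_m=T$. Let $\nu_i$ be the probability measure on $I_i=[\frac1{2H_i},\frac1{H_i}]$ with density proportional to $a^{-3/2}$. Let $\pi_i$ give mass $2^{-l-1}$ to $2^lH_i$ for $l=0,1,\dots$. Put

$$\nu=\frac12\nu_0+\frac1{2m}\sum_{i=1}^m\nu_i,\qquad\pi=\frac12\pi_m+\frac1{2m}\sum_{i=0}^{m-1}\pi_i.$$

Choose finitely supported probability measures $\hat\nu_i$ on $I_i$ such that

$$\int|P|^r\,d\hat\nu_i\geqslant\frac12\int|P|^r\,d\nu_i\qquad\big(r\in\{\tfrac32,2\},\ \deg P\leqslant N\big).\tag{3.6}$$

Fine Riemann sums have this property, by compactness of the unit sphere in the space of these polynomials. Let $\hat\nu$ be the corresponding mixture.

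**Definition 3.2.** A chain whose last fuse has size $\eta$ can be extended by two kinds of moves.

(i) A *short move* appends a mode of curvature $1/\tau$ and a fuse of size $2^r\eta$ and threshold $\kappa$. Here $\tau\geqslant1$ is a power of two, and $r$ and $\kappa\geqslant0$ are integers. Its weight is
$$c_0\,\pi(\tau)\,2^{-|r|/4}(1+\kappa)^{-2}.$$

(ii) A *long move* appends a mode whose curvature $a$ is an atom of $\hat\nu$, then a ratchet of width $2^l\eta$ with an integer $l\geqslant0$, and then a mode and a fuse as in (i). Its weight is the weight in (i) multiplied by $\hat\nu(a)2^{-l/8}$.

The absolute constant $c_0$ is chosen so that the weights of all moves sum to at most $\frac12$. The family $\mathcal W$ consists of the chains obtained from the first fuse by finitely many moves. The weight $\omega(W)$ of a chain is the product of the weights of its moves, so $\sum_W\omega(W)\leqslant2$.

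The family does not depend on the steps. For given steps, let

$$V(j)=\sum\omega(W)\,\eta(W)^2,$$

where the sum is over chains whose last fuse fires at step $j$, and $\eta(W)$ is the size of that fuse. Then $V(-1)=1$. Each $V(j)$ is finite, since $\|x_{k+1}\|\leqslant(1+\lambda_k)\|x_k\|$ on every chain.

**Lemma 5.** *Let $\psi(x)=\min\{x^5,x^{3/2}\}$. If (3.3) holds, $j'\leqslant N$, and $\tau$ is a power of two, then*

$$V(j')\geqslant c\,\pi(\tau)\,\psi\Big(\frac{\lambda_{j'}}\tau\Big)\sum_{i=j}^{j'-1}V(i)\max_{i<k\leqslant j'}\int|P_{i,k}|^{3/2}\,d\nu.\tag{3.7}$$

*Each maximum is at least $1$, and $c$ does not depend on $N$, $m$ or the $H_i$.*

*Proof.* The choice $k=i+1$ gives the empty product. Now fix a chain whose last fuse has size $\eta$ and fires at step $i$, and fix $k\in(i,j']$. Put $x=\lambda_{j'}/\tau$.

Suppose that Lemma 3 applies to an extension with $\Gamma\geqslant b\eta/100$, where $b\geqslant1$. It gives a fuse firing at step $j'$ with $2^r\geqslant cbx$ and $1+\kappa\leqslant C\max\{1,1/x\}$. Therefore

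$$2^{2r-|r|/4}(1+\kappa)^{-2}\geqslant c\,b^{7/4}\min\{x^{17/4},x^{7/4}\}\geqslant c\,b^{7/4}\psi(x).$$

For a short move we may take $b=1$, by (3.2). So some short move multiplies $\omega\eta^2$ by at least $c\pi(\tau)\psi(x)$.

For an atom $a$ with $|P_{i,k}(a)|\geqslant400$, take the largest $b=2^l$ allowed by Lemma 4. The resulting long move multiplies $\omega\eta^2$ by at least

$$c\pi(\tau)\psi(x)\hat\nu(a)\,b^{13/8}\geqslant c\pi(\tau)\psi(x)\hat\nu(a)\,|P_{i,k}(a)|^{3/2}.$$

The other atoms contribute at most $400^{3/2}$ to $\int|P_{i,k}|^{3/2}d\hat\nu$, which the short move covers. All these extensions are distinct chains. Summing over them and using (3.6) proves (3.7). □

In particular, $V(j)>0$ for all $j\leqslant N$.

## 4. STEP SIZE SELECTION: THE LOWER BOUND

The key point is that the family gains an arbitrarily large factor over the geometric mean of the linear dynamics. For a typical curvature $a$, the product of the factors $1-\lambda_ka$ is very small at one of $m$ times, unless a gain is already available for a simpler reason. A mode started at that time avoids the small product. This is worth more than the factor $1/m$ paid for selecting the time.

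**Lemma 6.** *For every $G\geqslant1$ one can choose $m$ and $H_1,\dots,H_m=T$, depending only on $G$, so that the following holds. Let $-1\leqslant j<j'<j''\leqslant N$ and $\lambda_{j'},\lambda_{j''}\geqslant T$. Put $Q=P_{j,j'+1}$ and $\sigma=\sum_{j<k\leqslant j''}\lambda_k$. Then*

$$V(j'')\geqslant c\,(T/\sigma)^6\,V(j)\exp\Big(G+\int\log|Q|\,d\nu\Big),$$

*with $c$ independent of $G$.*

*Proof.* In this proof $K$ denotes constants depending only on $G$, and $m$ is large in terms of $G$. Given $H_{i-1}$, put $n_i=(mH_{i-1})^{10}$. Choose a power of two $H_i>2m^4H_{i-1}^2$ so large that

$$\log t>3^{n_i}\log\big(m^2(1+2n_i\log t+2\log m)\big)\quad\text{for all }t\geqslant H_i.\tag{4.1}$$

Shift the indices so that $j=0$. For $0\leqslant k\leqslant j'$ write

$$P_k=P_{0,k+1},\qquad t_k=\sum_{0<i<k}\lambda_i,\qquad v_k=V(k)/V(0),$$

and put

$$Y=\sum_{k=0}^{j'}v_k\max_{k<k'\leqslant j'+1}\int|P_{k,k'}|^{3/2}\,d\nu,\qquad M=\int\log|Q|\,d\nu.$$

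Lemma 5 with $\tau\in[2\sigma,4\sigma]$ gives $V(j'')\geqslant c(T/\sigma)^6V(0)Y$. It suffices to prove $\log Y\geqslant M+G$, so suppose the contrary.

We have $Y\geqslant1$, and $\log Y\geqslant\frac32M$ by Jensen's inequality. Hence $-G<M<2G$ and $Y<e^{3G}$. In particular, for all $k\leqslant j'$,

$$v_k\leqslant K,\qquad\int|P_k|^{3/2}d\nu\leqslant K,\qquad\sum_{k=0}^{j'}v_k\int|Q/P_k|^{3/2}d\nu\leqslant K.\tag{4.2}$$

Since $Q=P_{j'}$ and $M>-G$, we also have $\int|\log|Q||\,d\nu\leqslant K$. By Markov's inequality there is $\Lambda=\Lambda(G)>1$ such that each of the sets

$$Z=\{|Q|<1/\Lambda\},\qquad\{|P_k|>\Lambda\}\quad(k\leqslant j')$$

has $\nu$-measure at most $1/100$.

*Step 1: the steps cannot grow too fast.* For $k\geqslant1$ and $0\leqslant i\leqslant m$, apply Lemma 5 from $0$ to $k$, with $\tau$ between $2(t_k+H_i)$ and $4(t_k+H_i)$. This gives

$$v_k\geqslant\frac cm\,\frac{H_i}{t_k+H_i}\,\psi\Big(\frac{\lambda_k}{t_k+H_i}\Big).\tag{4.3}$$

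Take $i=0$. Since $v_k\leqslant K$ and $\psi(x)\geqslant x$ for $x\geqslant1$, we get, for large $m$,

$$\lambda_k\leqslant m^2(1+t_k)^2.\tag{4.4}$$

*Step 2: there are many good times to start a mode.* For $1\leqslant i\leqslant m$, let $k_i\leqslant j'$ be the first positive index with $\lambda_{k_i}\geqslant H_i$. Put $r_i=\lambda_{k_i}/H_i$ and $u_i=1+t_{k_i}/H_i$. By (4.3),

$$v_{k_i}\geqslant\frac cm\,r_i^{3/2}u_i^{-6}.\tag{4.5}$$

Call $i$ *good* if $\nu_i(Z)\leqslant\frac12$. Since $\nu(Z)\leqslant1/100$, at least $m/2$ indices are good.

On $I_i$, the factors preceding step $k_i$ satisfy $0\leqslant1-\lambda_ka\leqslant e^{-\lambda_ka}$. Hence $|P_{k_i}|\leqslant r_ie^{-(u_i-1)/2}$ there. For good $i$ we have $\nu(I_i\setminus Z)\geqslant1/(4m)$, so (4.2) and (4.5) give $e^{3u_i/4}u_i^{-6}\leqslant Km^2$. Thus $u_i\leqslant K\log m\leqslant m$. By (4.4),

$$t_{k_i}+\lambda_{k_i}\leqslant2m^4H_i^2\qquad(i\text{ good}).\tag{4.6}$$

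By the choice of the $H_i$, good indices therefore have distinct, increasing times $k_i$. Using (4.2) and (4.5) again,

$$\sum_{i\text{ good}}\int|Q/P_{k_i}|^{3/2}\,d\nu\leqslant Km\log^6m.$$

Put $\epsilon=m^{-3/4}$ and

$$U=\{a\in I_0:\ |P_{k_i}(a)|\leqslant\epsilon\text{ for some good }i\}.$$

Then $\nu(U\setminus Z)\leqslant Km^{-1/8}\log^6m\leqslant1/100$ for large $m$. The density of $\nu$ on $I_0=[\frac12,1]$ exceeds $\frac12$, so

$$|U|\leqslant0.04,\qquad|I_0\cap\{|P_k|>\Lambda\}|\leqslant0.02.\tag{4.7}$$

*Step 3: for good $i$, more than $n_i$ of the steps $1,\dots,k_i$ have size at least $1$.* Suppose not. Let $t\geqslant H_i$ be the sum of all these steps, and let $h$ be the sum of those smaller than $1$. At a point of $I_0\setminus U$,

$$1/m<|P_{k_i}|\leqslant e^{-h/2}t^{n_i},$$

so $h\leqslant2n_i\log t+2\log m$.

Start with $y=m^2(1+h)$, and add $m^2\lambda_k$ to $y$ at each step of size at least $1$. Before step $k$ we have $y\geqslant m^2(1+t_k)$. By (4.4), each addition replaces $y$ by at most $y+y^2\leqslant y^3$. At the end $y\geqslant t$, so

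$$\log t\leqslant3^{n_i}\log\big(m^2(1+h)\big).$$

This contradicts (4.1).

*Step 4: $U$ cannot be small.* Fix a good $i$, and let $U'$ be the part of $U$ contributed by smaller good indices.

By (4.6), the last of the corresponding polynomials has at most $2m^4H_{i-1}^2$ zeros in $I_0$, since each such zero comes from a step of size at least $1$. These zeros include those of the earlier polynomials. Between them, all the functions $\log|P_{k_{i'}}|$ with good $i'<i$ are concave. Hence $I_0\setminus U'$ is a union of at most $3m^4H_{i-1}^2$ intervals.

Cut these intervals at the zeros of $P_{k_i}$. Lemma 1(i) applies to all the pieces except at most two per interval. By Step 3 and Lemma 1(ii), the exceptional pieces meet $\{\epsilon<|P_{k_i}|\leqslant\Lambda\}$ in total measure at most

$$18m^4H_{i-1}^2\sqrt{\log(\Lambda/\epsilon)/n_i}\leqslant0.04$$

for large $m$. By (4.7), $|P_{k_i}|\leqslant\Lambda$ on a subset of $I_0\setminus U'$ of measure at least $0.44$. Therefore

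$$\big|(I_0\setminus U')\cap\{|P_{k_i}|\leqslant\epsilon\}\big|\geqslant\frac{0.4\,\epsilon}{e\Lambda}.$$

These sets are disjoint for different good $i$. It follows that $|U|\geqslant m^{1/4}/(5e\Lambda)$, which contradicts (4.7) for large $m$. □

We now add up these gains along the whole run. Let $f_W$ and $x_n^W$ be the objective and the iterates of the chain $W$, and put

$$\mathcal E_n=\sum_{W\in\mathcal W}\omega(W)f_W(x_n^W).$$

**Theorem 2.** *With the parameters of Lemma 6, for every $n\leqslant N$ and all positive steps,*

$$2\log(T^2\mathcal E_n)\geqslant\int\log|P_{-1,n}|\,d\nu+G\,\#\{k<n:\lambda_k\geqslant T\}-C\Big(1+\sum_{k<n}\log\big(1+\tfrac{\lambda_k}T\big)\Big),$$

*where $C$ is independent of $G$.*

*Proof.* Append an auxiliary step $\lambda_n=T$. If the last fuse of $W$ fires at step $n$, its last mode satisfies $Taz/2\geqslant5\eta(W)$ at $x_n^W$. Since $a\leqslant1$,

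$$f_W(x_n^W)\geqslant(az/2)^2\geqslant\eta(W)^2/T^2.$$

Thus $V(n)\leqslant T^2\mathcal E_n$.

Let $j_1<\dots<j_J$ be the indices below $n$ with $\lambda_k\geqslant T$, and put $j_0=-1$ and $j_{J+1}=n$. Define

$$\rho_r=\sum_{j_r<k\leqslant j_{r+1}}\log(1+\lambda_k/T),\qquad M_r=\sum_{j_r<k\leqslant j_{r+1},\ k<n}\int\log|1-\lambda_ka|\,d\nu(a).$$

Then $\rho_r\geqslant\log2$. Since $\log(1+x)$ is subadditive, Lemma 6 gives

$$\log V(j_{r+2})-\log V(j_r)\geqslant M_r+G-C(\rho_r+\rho_{r+1})\qquad(0\leqslant r<J).$$

For the two ends, use Lemma 5 with $\tau$ between two and four times the sum of the steps in $(j_r,j_{r+1}]$. With Jensen's inequality and $\max\{0,\frac32M_J\}\geqslant M_J$, it gives

$$\log V(j_1)-\log V(j_0)\geqslant-C\rho_0,\qquad\log V(n)-\log V(j_J)\geqslant M_J-C\rho_J.$$

The left sides of all these inequalities sum to $2\log V(n)$. □

We can now prove the main result.

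**Theorem 3.** *There are absolute constants $c,\delta>0$ with the following property. For every $N\geqslant1$ there are a dimension $d$, a function $f(x)=\frac12\|Dx\|^2$ with $\|D\|\leqslant1$, a set $X\subset\mathbb R^d$ containing the minimizer $x^*=0$, and a point $x_0\in X$ with $\|x_0\|=1$, such that:*

*(i) $X$ is a product of polyhedra, each of dimension at most four and defined by at most five inequalities;*

*(ii) if $g$ is the indicator of $X$, then for all $\lambda_0,\dots,\lambda_{N-1}>0$ the iterates of Algorithm 1 satisfy*

$$\min_{0\leqslant n\leqslant N}\big(F(x_n)-F^*\big)\geqslant cN^{-2+\delta}.$$

*Proof.* It suffices to treat large $N$. Let $G$ be a large absolute constant, fixed in Step 3, and take $T$ from Lemma 6. The constants $c,C$ in Steps 1–3 do not depend on $G$.

*Step 1: the problem.* The density of $\nu_0$ is bounded, so there is an absolute constant $C_1$ with

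$$\int\log|1-\lambda a|\,d\nu_0(a)\geqslant\log(1+\lambda)-C_1\qquad(\lambda>0).\tag{4.8}$$

Choose a finite subfamily $\mathcal W_N\subset\mathcal W$ whose complement has weight at most $N^{-2}e^{-2C_1N}/8$. For every power of two $A\in[N^{-2},1]$, take the following summands:

- each chain $W\in\mathcal W_N$, dilated by $\sqrt{\omega(W)}$ and with its objective multiplied by $A$;
- for each atom $a$ of $\hat\nu_0$, an unconstrained coordinate $y$ with objective $\frac12Aay^2$ and initial value $\sqrt{\hat\nu_0(a)}$.

Their direct sum satisfies (i), is $1$-smooth, and has $\|x_0\|^2\leqslant31(1+2\log_2N)$. We normalize $x_0$ at the end.

*Step 2: consequences of a small error.* Fix the steps and $n\leqslant N$. Put $\varepsilon=f(x_n)$ and $P=P_{-1,n}$, and use the notation of Lemma 2. Let

$$M(A)=\int\log|P(Aa)|\,d\nu_0(a)=\gamma_0\sqrt A\,\big(\ell(A/2)-\ell(A)\big),\tag{4.9}$$

where $\gamma_0=1/(2\sqrt2-2)\in(1,2)$. The unconstrained coordinates, (3.6) and Jensen's inequality give

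$$\varepsilon\geqslant\tfrac18Ae^{2M(A)}.\tag{4.10}$$

If $\mathcal L(1)>C_1N$, then (4.8) and (4.10) give $\varepsilon\geqslant\frac18$. So assume $\mathcal L(1)\leqslant C_1N$. Put

$$A_*=64T^2\max\{\varepsilon,N^{-2}\}.$$

We may assume $A_*\leqslant1$, since otherwise $\varepsilon\geqslant1/(64T^2)$ for large $N$. Call the powers of two in $[A_*,1]$ *admissible*. For admissible $A$, (4.10) gives $M(A)\leqslant-1$. Since $\ell\geqslant0$, (4.9) yields

$$\ell(A/2)\leqslant\ell(A),\qquad\sqrt A\,\ell(A)\geqslant\tfrac12.\tag{4.11}$$

Now run the family $\mathcal W$ with the steps $A\lambda_k$. Every chain has $f_W(x_n^W)\leqslant8e^{2C_1N}$. Hence $\mathcal E_n\leqslant\varepsilon/A+N^{-2}\leqslant T^{-2}$, and Theorem 2 gives

$$G\,\#\{k<n:A\lambda_k\geqslant T\}\leqslant C\big(1+\mathcal L(A/T)\big)-\int\log|P(Aa)|\,d\nu(a).\tag{4.12}$$

*Step 3: $\ell$ grows geometrically.* We show that there is an absolute power of two $R\geqslant2$ such that, for large $G$ and $H=TR^2$,

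$$\ell(A)\geqslant(1+T^{-1/2})\,\ell(A/H)\quad\text{whenever $A$ and $A/H$ are admissible.}\tag{4.13}$$

Suppose that (4.13) fails. Put $B=A/T$ and $y=\sqrt B\,\ell(B)\geqslant\frac12$. By (4.11), the values of $\ell$ at the powers of two in $[A/H,A]$ differ by at most $T^{-1/2}\ell(B)$, and lie within a factor of two of each other.

The integral in (4.12) is a convex combination of the numbers $M(A/H_i)$. By (4.9) it is at least $-2y$. Lemma 2 gives

$$\mathcal L(B)\leqslant Cy,\qquad\mathcal L(B/R)\geqslant cy/\sqrt R,\qquad\mathcal L(B/R^2)\leqslant Cy/R.$$

With $J=\#\{k<n:B\lambda_k\geqslant1\}$, inequality (4.12) therefore reads $GJ\leqslant Cy$.

On the other hand, considering $x<1$ and $x\geqslant1$ separately shows that

$$\log(1+x/R)\leqslant\frac2R\log(1+x)+\log(1+x/R^2)+\mathbf 1_{\{x\geqslant1\}}\log R.$$

Summing over $x=B\lambda_k$ gives $J\log R\geqslant cy/\sqrt R-Cy/R$. For a large absolute $R$ this means $J\geqslant cy$. Thus $G$ is bounded by an absolute constant. We fix $G$ above that constant, which proves (4.13).

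*Step 4: conclusion.* The numbers $T$ and $H$ are now absolute. Put

$$\gamma=\frac{\log(1+T^{-1/2})}{\log H}>0,$$

and let $r\geqslant0$ be the largest integer with $H^{-r}\geqslant A_*$. Lemma 2, (4.13) and (4.11) give

$$CN\geqslant\ell(1)\geqslant H^{r\gamma}\ell(H^{-r})\geqslant\tfrac12H^{r(1/2+\gamma)}\geqslant\tfrac12(HA_*)^{-1/2-\gamma}.$$

So $A_*\geqslant cN^{-2/(1+2\gamma)}$. For large $N$ this forces $\varepsilon\geqslant cN^{-2/(1+2\gamma)}$. Normalizing $x_0$ costs a factor $\mathcal O(\log N)$, so the theorem holds with $\delta=2\gamma/(1+2\gamma)$. □

By scaling, Theorem 3 gives the bound of the introduction for all values of $L$ and $\|x_0-x^*\|$. It applies to the secant rule of [10, 11], to positive Barzilai–Borwein steps, to any line search over $\lambda_k$ in (1.2), and to every realization of a random rule. Trial evaluations are not counted, so they may be unlimited.

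We finish with two variants. The first replaces the constraint by a finite penalty, and the second removes the dependence of the problem on $N$.

**Corollary 1.** *(i) Theorem 3(ii) also holds with a penalty $g(x)=\|Ex-e\|_1$, where $E$ is block diagonal and each block acts on at most four coordinates.*

*(ii) In the Hilbert space $\ell^2$ there is one $1$-smooth least squares problem, constrained by a product of polyhedra of dimension at most four and having a minimizer, and one initial point, such that $F(x_n)-F^*\geqslant cn^{-2+\delta/2}$ for every sequence of positive steps and every $n\geqslant1$.*

*Proof.* (i) Write $X=\{x:t_i(x)\leqslant0\text{ for all }i\}$, where the affine functions $t_i$ come from the links. Put

$$g(x)=\Gamma\sum_i\big(|t_i(x)|+|t_i(x)+\Theta|\big).$$

Choose $\Theta$ larger than all $|t_i|$ on the ball of radius $e^{C_1N}$. Then $g\geqslant g(0)$, so $F(x)-F^*\geqslant f(x)$.

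If $\mathcal L(1)>C_1N$, the unconstrained coordinates give the bound as before. Otherwise the projected iterates up to $x_n$ and their gradients lie in this ball. The projection in step $k$ then moves the point by at most $\lambda_ke^{C_1N}$.

By Carathéodory's theorem, the multipliers in (2.1) can be supported on linearly independent normals. There are finitely many such sets of normals. Hence the multipliers are at most $2\Gamma\lambda_k$, for a $\Gamma$ depending only on $N$.

At feasible points of the ball, $\partial g$ consists of the combinations of the active gradients $\nabla t_i$ with coefficients in $[0,2\Gamma]$. So each projected iterate satisfies the optimality condition for $\operatorname{prox}_{\lambda_kg}$, and the two runs coincide.

(ii) Take the direct sum of the problems of Theorem 3 for $N=2^i$, $i\geqslant1$, dilated by $1/i$. For a given $n$, use the least $i$ with $2^i\geqslant n$. □

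## 5. CONCLUSIONS

In unconstrained least squares, well chosen step sizes can replace momentum. We have shown that a constraint acting on blocks of at most four coordinates destroys this equivalence. On one fixed problem, every sequence of positive steps falls short of the accelerated rate by a power of $N$. More information about the problem, or more effort spent on selecting the steps, cannot close the gap.

Three questions remain open. Our $\delta$ is extremely small because of (4.1), so we know only that the best attainable exponent lies between the value $\log_2(1+\sqrt2)$ of [5] and $2-\delta$. The fuse uses inequalities with non-orthogonal normals, so the proof does not cover box constraints or the penalty $\|x\|_1$. Finally, our objectives are not strongly convex, and we prove no corresponding bound on linear rates.
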